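# A short convergence proof for non-monotone trust-region algorithms with convex constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** trust regions, non-monotone algorithms, convex constraints, global convergence.

## Abstract

Toint proved that his two non-monotone trust-region algorithms drive a continuous criticality measure to zero when the objective is twice continuously differentiable, the feasible set is compact and convex, the model Hessians are bounded and the steps satisfy a Cauchy decrease condition. We give a short, self-contained proof of this theorem, based on two inequalities that each concern a single iteration. It needs no preliminary lim inf theorem, no separate case for finitely many successful iterations and no analysis of excursions between two thresholds. As in Toint's analysis, the acceptance ratio is understood to include the decrease predicted for the current step. The reference iterations may be chosen arbitrarily.

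## 1 Introduction

Our subject is the global convergence of trust-region methods for the problem

$$\min_{x\in X} f(x), \tag{1.1}$$

in which $X\subseteq\mathbf{R}^n$ is nonempty, closed and convex, and $f$ is twice continuously differentiable and bounded below on $X$. Toint (1994, 1997) proposed two such methods, NMTR1 and NMTR2, that may accept a step which increases $f$, as long as enough progress has been made since an earlier *reference iteration*. His main result (Theorem 6 of the 1994 report, whose numbering we use) is that the criticality measure tends to zero along the whole sequence of iterates. It assumes a bounded $X$ and the conditions on models and steps recalled in Section 2.

Toint's proof follows the classical plan, which goes back to Powell (1975) and Thomas (1975) and is developed in Conn *et al.* (2000). The case of finitely many successful iterations is settled first. The measure is next shown to vanish along a subsequence. Finally, the steps are summed over the stretches of iterations on which the measure falls from $2\epsilon$ to below $\epsilon$. Non-monotonicity adds a fourth ingredient, a chain of reference iterations traced back to the starting point. The classical plan remains in use for monotone methods (see Antil (2026, Theorem 4.6) and Rieussec and Bastin (2026), for example).

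More direct arguments are known in the monotone case. Shultz *et al.* (1985) place a ball around a non-critical iterate, distinguish whether or not the later iterates leave it, and sum the decreases up to the first exit (see also Nocedal and Wright (2006, Theorem 4.6)). Eisenstat and Walker (1994), working with nonlinear equations, show that a non-stationary limit point would attract the whole sequence, and then exclude that possibility. Manns (2024) also does without the lim inf result, in a metric-space setting. The first two of these arguments are the closest to ours, and we keep their strategy of trapping the iterates in a non-critical region.

Our contribution is to obtain the trapping from an inequality for one iteration. We observe that the *truncated distance* from the iterate to the set where the measure is large cannot increase by more than a fixed multiple of the predicted decrease. Since a bounded sequence with summable increases converges, there are no exit times or excursions to consider. This elementary principle underlies quasi-Fejér monotonicity (see Combettes (2001)), and Bottou (1998) applied a stochastic form of it to the squared gradient norm. We are not aware of its earlier use on a truncated distance in trust-region theory. We also replace the chain of reference iterations by an induction.

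Section 2 states the assumptions and the algorithms, Section 3 contains the complete proof, and Section 4 concludes. An appendix justifies our reading of the acceptance ratio.

## 2 The algorithms

Let $\|\cdot\|$ be the Euclidean norm. A criticality measure is a continuous function $\alpha:X\to[0,\infty)$ whose zeros are exactly the first-order critical points of (1.1). We write $\alpha_k=\alpha(x_k)$ for its value at the iterate $x_k$, and assume that, for some $\omega\ge1$,

$$\|\nabla^2f(x)\|\le\omega\ \text{ for all } x\in X,\qquad \alpha \text{ is uniformly continuous on } X. \tag{2.1}$$

Both properties hold automatically, for $\omega$ large enough, in Toint's setting of a bounded $X$.

Given a radius $\Delta_k>0$, let $B_k=\{x : \|x-x_k\|\le\Delta_k\}$. The model $m_k$ is twice differentiable on $B_k\cap X$ and satisfies

$$m_k(x_k)=f(x_k),\qquad \nabla m_k(x_k)=\nabla f(x_k),\qquad b_k:=1+\sup_{x\in B_k\cap X}\|\nabla^2m_k(x)\|\le\omega. \tag{2.2}$$

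The step $s_k$ satisfies $x_k+s_k\in B_k\cap X$ and, for a fixed $\kappa\in(0,1)$, the Cauchy decrease condition

$$d_k:=m_k(x_k)-m_k(x_k+s_k)\ \ge\ \kappa\alpha_k\min\left[\frac{\alpha_k}{b_k},\Delta_k\right]. \tag{2.3}$$

If $d_k=0$, then $x_k$ is critical and the method stops. We therefore consider infinite runs, in which every $d_k$ is positive.

### 2.1 A framework with arbitrary reference iterations

In the following algorithm, $D_k$ is the total decrease predicted by the steps accepted before iteration $k$.

**Non-monotone trust-region algorithm (NMTR)**

**Step 0: Initialization.** Choose $x_0\in X$, $\Delta_0>0$, and constants $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$. Set $D_0=0$ and $k=0$.

**Step 1: Model and step.** Choose $m_k$ and $s_k$ as described above.

**Step 2: Acceptance test.** Choose any $r(k)\in\{0,\ldots,k\}$ and compute $\rho_k=\max[\rho_{1,k},\rho_{2,k}]$, where

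$$\rho_{1,k}=\frac{f(x_{r(k)})-f(x_k+s_k)}{D_k-D_{r(k)}+d_k},\qquad \rho_{2,k}=\frac{f(x_k)-f(x_k+s_k)}{d_k}. \tag{2.4}$$

If $\rho_k\ge\eta_1$, the iteration is *successful*: set $x_{k+1}=x_k+s_k$ and $D_{k+1}=D_k+d_k$. Otherwise set $x_{k+1}=x_k$ and $D_{k+1}=D_k$.

**Step 3: Radius update.** Choose $\Delta_{k+1}\ge\gamma_1\Delta_k$ such that

$$\Delta_{k+1}\ge\Delta_k\ \text{ if } \rho_k>\eta_2,\qquad \Delta_{k+1}\le\gamma_2\Delta_k\ \text{ if } \rho_k<\eta_1. \tag{2.5}$$

Increase $k$ by one and return to Step 1.

### 2.2 Algorithms NMTR1 and NMTR2

Toint's radius update satisfies the requirements of Step 3, and his methods correspond to particular choices of $r(k)$.

1. The monotone method takes $r(k)=k$.

2. NMTR1 stores the objective values and predicted decreases of recent successful iterations, their number being controlled by a parameter $p$. It takes for $r(k)$ the stored iteration with the largest objective value. Before the first success it uses $\rho_{2,k}$ alone, which amounts to $r(k)=k$.

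3. NMTR2 maintains a reference pair $(f_r,\sigma_r)$ and a candidate pair $(f_c,\sigma_c)$, both initially $(f(x_0),0)$. A successful iteration adds $d_k$ to $\sigma_r$ and $\sigma_c$. It may then reset the candidate to $(f(x_{k+1}),0)$, and may copy the candidate into the reference. By induction, at the start of iteration $k$ each pair equals $(f(x_j),D_k-D_j)$ for some $j\le k$. The index $j$ of the reference pair is $r(k)$.

One point of interpretation must be mentioned. The displayed formulas (2.20) and (4.5) of the 1994 report omit the current term $d_k$ from the denominator of $\rho_{1,k}$. The report's convergence analysis includes this term (see its inequality (A.2)), as do later statements of the method (see Angino *et al.* (2026, equation (6)), who follow Conn *et al.* (2000, Algorithm 10.1.1)). We include it too. Without it, NMTR2 would divide by zero at its first iteration, and the theorem would be false for NMTR1, as the appendix shows.

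## 3 Global convergence theory

We start with the only consequence of the acceptance test that we need.

**Lemma 1** *Under the assumptions of Section 2, the nondecreasing sequence $\{D_k\}$ has a finite limit.*

**Proof.** Put $\phi_k=f(x_k)+\eta_1D_k$. At an unsuccessful iteration, $\phi_{k+1}=\phi_k$. At a successful one, the inequalities $\rho_{1,k}\ge\eta_1$ and $\rho_{2,k}\ge\eta_1$ rearrange to $\phi_{k+1}\le\phi_{r(k)}$ and $\phi_{k+1}\le\phi_k$ respectively, and one of them holds. By induction, $\phi_k\le\phi_0$ for all $k$, and so $\eta_1D_k\le f(x_0)-\inf_Xf$. □

The main result follows directly.

**Theorem 2** *Under the assumptions of Section 2, every infinite run of Algorithm NMTR satisfies*

$$\lim_{k\to\infty}\alpha_k=0. \tag{3.1}$$

*In particular, every limit point of $\{x_k\}$ is critical.*

**Proof.** Suppose that, for some $\epsilon>0$, the iterate $x_k$ lies in $Z=\{x\in X:\alpha(x)\ge2\epsilon\}$ for infinitely many $k$. By uniform continuity, we may choose a positive $\delta<\kappa\epsilon(1-\eta_2)/\omega$ such that $\alpha(x)\ge\epsilon$ whenever $x\in X$ and $\operatorname{dist}(x,Z)<\delta$. Define

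$$t_k=\min[\delta,\operatorname{dist}(x_k,Z)].$$

If $t_k<\delta$, then $\alpha_k\ge\epsilon$ and $\alpha_k/b_k\ge\epsilon/\omega>\delta$, so that (2.3) gives

$$d_k\ge\kappa\epsilon\min[\delta,\Delta_k]. \tag{3.2}$$

The sequence $\{t_k\}$ can increase only at a successful iteration with $t_k<\delta$, and then by at most $\min[\delta,\Delta_k]$. Hence, for every $k$,

$$t_{k+1}-t_k\le\frac{D_{k+1}-D_k}{\kappa\epsilon}. \tag{3.3}$$

Thus $t_k-D_k/(\kappa\epsilon)$ is nonincreasing and, by Lemma 1, bounded below. It follows that $\{t_k\}$ converges. Its limit is zero, because $t_k=0$ infinitely often. Consequently (3.2) holds for all $k$ from some $k_0$ on.

Let $k\ge k_0$. If $\Delta_k\le\delta$, then Taylor's theorem on the segment $[x_k,x_k+s_k]\subseteq B_k\cap X$, together with (2.1), (2.2) and (3.2), yields

$$1-\rho_k\le1-\rho_{2,k}=\frac{f(x_k+s_k)-m_k(x_k+s_k)}{d_k}\le\frac{\omega\Delta_k^2}{\kappa\epsilon\Delta_k}<1-\eta_2,$$

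so that $\Delta_{k+1}\ge\Delta_k$. If $\Delta_k>\delta$, then $\Delta_{k+1}\ge\gamma_1\delta$. Therefore

$$\Delta_k\ge\min[\Delta_{k_0},\gamma_1\delta]>0\quad\text{for all } k\ge k_0. \tag{3.4}$$

By (3.2) and (3.4), $d_k$ is bounded away from zero, so Lemma 1 allows only finitely many successful iterations. But then (2.5) forces $\Delta_k\to0$, which contradicts (3.4). This proves (3.1), and the last statement follows from the continuity of $\alpha$. □

By Section 2.2, Theorem 2 contains Toint's Theorem 6 for both NMTR1 and NMTR2. We add three comments.

1. Lemma 1 is essentially Toint's inequality (A.22), here obtained by induction. The derivation of (3.4) is the classical radius estimate (his Lemmas 2 and 3). The step we believe to be new is (3.3), which takes the place of the excursion argument. It also lets us invoke the radius estimate just once, so that his Theorems 4 and 5 become consequences of the main result instead of steps towards it.

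2. The truncation at $\delta$ serves two purposes. It prevents $t_k$ from increasing at iterates far from $Z$, where we have no lower bound on $\alpha_k$. It also caps the effect of a long step in the same way that (3.2) caps the guaranteed decrease, so that large and small radii need not be separated in (3.3).

3. Assumption (2.1) may be replaced by boundedness of the iterates, an extension that Toint mentions. Let $X'$ be the intersection of $X$ with a closed ball containing all points within distance one of the iterates. Then (2.1) holds on the compact convex set $X'$, after increasing $\omega$ if necessary. The proof applies with $X'$ in place of $X$ and with $\delta\le1$, since Taylor's theorem is used only when $\Delta_k\le\delta$.

## 4 Conclusions

Toint's convergence theorem rests on two facts about a single iteration. The quantity $f(x_k)+\eta_1D_k$ never exceeds the largest of its earlier values, and the truncated distance to a non-critical region never rises faster than a multiple of $D_k$. With the usual lower bound on the radius, these facts give the full limit (3.1). Neither depends on how the reference iteration is selected, and the choice $r(k)=k$ gives an equally short proof for the monotone method.

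## Appendix: The denominator of the acceptance ratio

This appendix is not used in the proof. It shows that (3.1) can fail for NMTR1 if $d_k$ is left out of the denominator of $\rho_{1,k}$.

Take $X=[-1,3]$, $f(x)=x^2-x^3$ and $\alpha(x)=|P_X(x-f'(x))-x|^2$, where $P_X$ is the projection onto $X$. Let $\eta_1=1/4$, $\eta_2=1/2$ and $p=1$, so that the two latest successful iterations are stored. With $a_j=2^{-j-2}$, consider

$$x_{2j}=a_j,\qquad x_{2j+1}=2,\qquad d_{2j}=a_j^2,\qquad d_{2j+1}=1,\qquad \Delta_k=2.$$

Let $s_k=x_{k+1}-x_k$. The decreases $d_k$ are those predicted by the quadratic models with second derivative $-2(d_k+f'(x_k)s_k)/s_k^2$. This has modulus at most 12, because $7/4\le|s_k|\le2$, $|f'(x_k)|\le8$ and $d_k\le1$. Hence (2.1) and (2.2) hold with $\omega=16$. Since $\alpha_{2j}\le4a_j^2$ and $\alpha_{2j+1}=1$, we have $d_k\ge\alpha_k^2$, so (2.3) holds as well.

At iteration $2j$, we have $\rho_{2,2j}=(f(a_j)+4)/a_j^2>1$. At iteration $2j+1$, the reference point is $a_j$, because $f(a_j)>0>f(2)$. The ratio without the current predicted decrease is then

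$$\frac{f(a_j)-f(a_j/2)}{a_j^2}=\frac34-\frac78a_j>\frac12.$$

Every step is therefore accepted and the radius may stay equal to 2, although $\alpha_k=1$ for every odd $k$.
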